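# CONTROL OF PERTURBED MARKOV CHAINS: EXPONENTIALLY MANY TIME SCALES, QUADRATICALLY MANY NEARLY OPTIMAL POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a controlled Markov chain with $n$ states, a finite control set and costs $g^u_x\in[0,1]$, and the dynamic programming equation

$$\min_u\,[m^u w+\lambda g^u]=(1+\lambda)w .$$

When the data are polynomials in $\varepsilon$ and $\lambda$ is of order $\varepsilon^\ell$, the limit of $w$ changes at certain exponents $\ell$, the time scales of the chain. Without control there are at most $n-1$ of them. With $q\ge2$ controls and polynomials of unrestricted degree, we show that their largest number is $q^{\Theta(n)}$.

Nevertheless, for every such chain and every $\delta\in(0,1)$, there are at most $8n^2\lceil 3/\delta\rceil$ deterministic stationary policies such that, for each $\lambda>0$, one of them is optimal up to an additive error $\delta$ from all initial states. This bound involves neither the transition probabilities nor the number of controls. Among bounds of that kind its order $n^2/\delta$ is the best possible, even if randomization and memory are allowed.

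## PLAN

1) Introduction
2) Notations and statement of the problem
3) Review of three classical tools
4) Time scales of a controlled chain
5) An affine bound for the cost of a Markov chain
6) Control on all the time scales
7) Lower bounds on the number of policies

## 1. - INTRODUCTION

A Markov chain with transitions of very different orders of magnitude is described by a hierarchy of aggregated chains. Each level has fewer states than the preceding one, so the hierarchy is short whatever the orders of magnitude may be. In a controlled chain, every policy has its own hierarchy, and the best policy depends on the horizon. One may then ask how many time scales the optimal cost has, and how many policies a controller must keep in order to act well on all of them.

The uncontrolled hierarchy is due to Delebecque [9] and Coderch-Willsky-Sastry-Castanon [7]. Control on two time scales is treated in Delebecque-Quadrat [10]. Our starting point is Quadrat [16], which expands the optimal cost for any one fixed exponent $\ell$. There the first term is interpreted through repeated aggregation in the uncontrolled case, and the control problems for different $\ell$ are not compared.

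For a fixed chain, Blackwell [4] shows that one policy is optimal for all small discount rates, and Smallwood [17] describes the regions of optimality of the policies. The optimal cost as a function of the discount is studied in Lehrer-Solan-Solan [14] and Feinberg-He [11]. Small sets of policies for a finite family of models are computed in Lutz-Vos-Spaan-Lukina [15].

We know two elementary bounds on the number of policies needed for an accuracy $\delta$. One is the total number $q^n$ of policies. The other, of order $\delta^{-1}\log(\lambda_{\max}/\lambda_{\min})$, comes from a geometric grid of discount rates, and it diverges as $\varepsilon\to0$ as soon as two exponents $\ell$ are involved.

Theorem 1 shows that, for polynomials of unrestricted degree, the controlled hierarchy can be exponentially long. Theorem 2, the main result, gives the bound $O(n^2/\delta)$ on the number of policies. Theorem 3 gives a matching lower bound, using $O(n/\delta)$ controls. The proofs have three ingredients:

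- A folding construction which reads the exponent of $\lambda$ digit by digit. Its first half adapts the foldings of Ben-Tal-Nemirovski [3] and Allamigeon-Benchimol-Gaubert-Joswig [1]; see [2] for an exponential lower bound concerning the linear programs of controlled chains. Its second half converts orders of magnitude into changes of the limit cost.
- An optimal stopping problem, reminiscent of the one which defines the index of Gittins [12]. It provides bounds on the cost which are affine in $\lambda$.
- The classical device of following, in each state, the best of several policies (Chang-Givan-Chong [5]). We count the resulting switches with Davenport-Schinzel sequences [8] and a random threshold. Randomization is used for a similar purpose in Kalai-Vempala [13].

## 2. - NOTATIONS AND STATEMENT OF THE PROBLEM

**2.1. -** The state space $\mathcal X$ has $n\ge2$ elements and the control set $\mathcal U$ is finite. The control $u$ has transition matrix $m^u$ and cost vector $g^u\in[0,1]^{\mathcal X}$. In the notation of [16], the instantaneous cost is $c^u=\lambda g^u$. Inequalities and minima between vectors are taken componentwise, and a scalar added to a vector is added to each component. The Hamiltonian is

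$$h^u(z,\lambda)=[m^u-(1+\lambda)I]z+\lambda g^u. \tag{2.1}$$

A *policy* is a map $s:\mathcal X\to\mathcal U$. A *strategy* may in addition use the past and randomize. The cost of either at the rate $\lambda>0$ is

$$w^s_x(\lambda)=\mathbb E_x^s\sum_{t\ge0}\frac{\lambda}{(1+\lambda)^{t+1}}\,g^{u_t}_{X_t}=\mathbb E^s_x\, g^{u_\tau}_{X_\tau}\in[0,1]. \tag{2.2}$$

Here $\tau$ is an independent time with $\mathbb P(\tau=t)=\lambda(1+\lambda)^{-t-1}$, so that $\mathbb E\tau=1/\lambda$. The cost of a policy is the solution of $h_x^{s_x}(w,\lambda)=0$, $x\in\mathcal X$. For each $\lambda$, the least cost $w^*(\lambda)$ over all strategies is attained in all states by one policy.

We call $s$ *$\delta$-optimal at $\lambda$* if $w^s(\lambda)\le w^*(\lambda)+\delta$.

**2.2. -** In a *perturbed chain*, $m^u$ and $g^u$ are polynomials in $\varepsilon$ which satisfy the preceding conditions for small $\varepsilon>0$. The computations of [16] are made for $m^u$ of degree one; we allow any degree. For real $\ell>0$ and $\mu>0$, the first terms of the costs are

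$$W^s(\ell,\mu)=\lim_{\varepsilon\to0}w^s(\mu\varepsilon^\ell),\qquad W^*(\ell,\mu)=\lim_{\varepsilon\to0}w^*(\mu\varepsilon^\ell)=\min_s W^s(\ell,\mu), \tag{2.3}$$

where $s$ runs over the policies. These limits exist by Lemma 1 below.

An exponent $\ell>0$ is a *time scale* if there is no neighbourhood $V$ of $\ell$ such that $W^*$ is constant on $V\times(0,\infty)$.

**2.3. -** We want to count the time scales, and the policies needed to have a $\delta$-optimal one at every rate. The second question cannot be answered by looking only at how the optimal cost varies.

*Example.* Take three states $x,y,o$ of costs $1,0,1$, with $o$ absorbing. The state $y$ jumps to $x$ with probability $\varepsilon^3$ and otherwise stays. There are two controls in $x$.

- The first goes to $y$ with probability $1-\varepsilon$ and to $o$ with probability $\varepsilon$. Its first term is $(0,0,1)$ for $\ell<4$ and $(1,1,1)$ for $\ell>4$.
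- The second goes to $y$ with probability $\varepsilon^2$ and otherwise stays. Its first term is $(1,0,1)$ for $\ell<2$ and $(0,0,1)$ for $\ell>2$.

Thus $W^*$ is constant and there is no time scale. Yet each policy has error $1$ for some exponents.

## 3. - REVIEW OF THREE CLASSICAL TOOLS

**3.1. -** Fix a policy, with matrix $m$ and cost vector $g$. Consider the spanning forests $F$ on $\mathcal X$ whose arcs point towards the roots. Let $m(F)$ be the product of the $m_{xy}$ over the arcs, $r(F)$ the number of roots, and $F(x)$ the root of the tree containing $x$. The matrix forest theorem (see Chebotarev-Agaev [6]) gives

$$w_x(\lambda)=\frac{\sum_F m(F)\,\lambda^{r(F)}\,g_{F(x)}}{\sum_F m(F)\,\lambda^{r(F)}}. \tag{3.1}$$

**Lemma 1.** *For a policy $s$ of a perturbed chain, $W^s(\ell,\mu)$ exists. There are at most $n-1$ exponents such that $W^s$ is independent of $\ell$ and $\mu$ on each of the open intervals which they delimit.*

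*Proof.* A nonzero $m(F)$ is a polynomial whose lowest coefficient is positive. Let $v(F)$ be its valuation. As $\varepsilon\to0$, (3.1) tends to a weighted mean over the forests which minimize $v(F)+\ell r(F)$. This minimum is a concave piecewise affine function of $\ell$ with slopes in $\{1,\dots,n\}$, so it has at most $n-1$ corners. Between corners, the minimizing forests do not change and all have the same $r(F)$, so that $\mu$ cancels. ∎

**3.2. -** The next lemma is a form of policy improvement.

**Lemma 2.** *Let $z=\min(z^1,\dots,z^N)$ and let $s$ be a policy. Suppose that for each $x$ there is an index $k$ with $z_x=z^k_x$ and $h^{s_x}_x(z^k,\lambda)\le0$. Then $w^*(\lambda)\le w^s(\lambda)\le z$.*

*Proof.* Since $z\le z^k$ with equality in $x$, we have $h_x^{s_x}(z,\lambda)\le h_x^{s_x}(z^k,\lambda)\le0$. If $m$ is the matrix of $s$, it follows that $[(1+\lambda)I-m](z-w^s(\lambda))\ge0$. The inverse of $(1+\lambda)I-m$ is nonnegative. ∎

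We shall use it together with the identity $h^u(z+\eta,\lambda)=h^u(z,\lambda)-\lambda\eta$ for scalar $\eta$.

**3.3. -** A word on $N$ letters, with no two adjacent letters equal and no subsequence $abab$ with $a\ne b$, has length at most $2N-1$ (Davenport-Schinzel [8]). This has the following standard consequence.

**Lemma 3.** *Consider $N$ real affine functions of $\lambda$, each available for $\lambda$ greater than or equal to its own threshold, and one of them always available. Select at each $\lambda$ the smallest available function, breaking ties by a fixed order. Along a decreasing sequence of rates, the selection changes at most $2N-2$ times.*

*Proof.* Suppose that $f,f',f,f'$ are selected at $\lambda_1>\lambda_2>\lambda_3>\lambda_4$. Both functions are available at the first three rates. The set where $f$ is preferred to $f'$ is $\{f\le f'\}$ or $\{f<f'\}$, hence an interval. It contains $\lambda_1$ and $\lambda_3$ but not $\lambda_2$, a contradiction. ∎

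## 4. - TIME SCALES OF A CONTROLLED CHAIN

By Lemma 1 and (2.3), a chain with $q$ controls has at most $(n-1)q^n$ time scales. We now fix $q\ge2$ and build a chain with exponentially many.

For positive functions of $\varepsilon\to0$, we write $f\sim f'$ if $f/f'\to1$, $f\gg f'$ if $f/f'\to\infty$, and $f\asymp f'$ if $f/f'$ stays between two positive constants.

**4.1. -** A *circuit* is a list of nodes consisting of two inputs followed by gates. A gate is the minimum of at most $q$ linear forms in the earlier nodes, with coefficients $c\,\varepsilon^e$, $c\ge0$, $e\in\mathbb Z$.

**Lemma 4.** *Let $k\ge0$ and $H=q^k$. There is a circuit with inputs $P,Q$, with $4k$ gates, and with two distinguished nodes $P^\sharp,Q^\sharp$, which has the following property. If $\sigma\in(0,H)$ is not an integer and the inputs are positive with $P/Q\asymp\varepsilon^{2\sigma-H}$, then*

$$P^\sharp\sim\lceil\sigma\rceil P,\qquad Q^\sharp\sim\lceil H-\sigma\rceil Q. \tag{4.1}$$

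*Proof.* The property is unchanged if we exchange $P$ and $Q$ and replace $\sigma$ by $H-\sigma$. For $k=0$ take $P^\sharp=P$ and $Q^\sharp=Q$.

Let $k\ge1$ and $b=q^{k-1}$. The first two gates are

$$E_0=\min_{j\text{ even}}L_j,\qquad E_1=\min_{j\text{ odd}}L_j,\qquad\text{where } L_j=\varepsilon^{(q-j)b}P+\varepsilon^{jb}Q,\quad 0\le j\le q. \tag{4.2}$$

They are the inputs of the circuit of order $k-1$, which returns $E_0^\sharp,E_1^\sharp$. We read the indices of $E$ and $E^\sharp$ modulo 2. The last two gates are

$$P^\sharp=\min_{1\le j\le q}\big[(j-1)b\,P+\varepsilon^{-(q-j)b}E_j^\sharp\big], \tag{4.3}$$

$$Q^\sharp=\min_{0\le j\le q-1}\big[(q-1-j)b\,Q+\varepsilon^{-jb}E_j^\sharp\big]. \tag{4.4}$$

Write $\sigma=ib+\sigma'$ with $i$ an integer and $0<\sigma'<b$. We have $L_j\asymp Q\,\varepsilon^{\sigma-|\sigma-jb|}$. The two minima in (4.2) are therefore attained, for small $\varepsilon$, at $j=i$ and $j=i+1$, and

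$$E_i\sim\varepsilon^{ib}Q,\qquad E_{i+1}\sim\varepsilon^{(q-i-1)b}P,\qquad E_{i+1}/E_i\asymp\varepsilon^{2\sigma'-b}.$$

The induction hypothesis gives $E_{i+1}^\sharp\sim\lceil\sigma'\rceil E_{i+1}$ and $E_i^\sharp\sim\lceil b-\sigma'\rceil E_i$. Since $|2\sigma'-b|<b$, we also have

$$E_j^\sharp\gg\varepsilon^bE_{j'}\quad\text{for all } j,j'. \tag{4.5}$$

In (4.3), the term $j=i+1$ is equivalent to $(ib+\lceil\sigma'\rceil)P=\lceil\sigma\rceil P$. A term $j>i+1$ is at least $(i+1)bP\ge\lceil\sigma\rceil P$. A term $j\le i$ is $\gg\varepsilon^{(j-i)b}P\ge P$, by (4.5) with $j'=i+1$.

In (4.4), the term $j=i$ is equivalent to $\lceil H-\sigma\rceil Q$. A term $j<i$ is at least $(q-i)bQ\ge\lceil H-\sigma\rceil Q$. A term $j>i$ is $\gg\varepsilon^{(i+1-j)b}Q\ge Q$, by (4.5) with $j'=i$. This proves (4.1). ∎

**4.2. -** Let $k\ge1$. We turn the circuit into a chain.

Put $Q=1$ and $P=\varepsilon^{-H}\xi$, and absorb $\varepsilon^{-H}$ in the coefficients, so that the inputs are $1$ and $\xi$. Give rank $0$ to the inputs and ranks $1,\dots,4k$ to the gates in their order, $Q^\sharp$ being last.

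Choose an integer $D\ge1$, and multiply the coefficient of a node of rank $r'$ in a gate of rank $r$ by $\varepsilon^{D(r-r')}$. This multiplies the gate of rank $r$ by $\varepsilon^{Dr}$. For $D$ large, all exponents become positive, so the coefficients of each form have sum less than $1$ for small $\varepsilon$. With $M=4kD$, the value $p$ of the last gate satisfies

$$p\sim\lceil H-\sigma\rceil\,\varepsilon^M\quad\text{if }\xi\asymp\varepsilon^{2\sigma},\quad \sigma\in(0,H)\setminus\mathbb Z. \tag{4.6}$$

The states are the $4k$ gates and four others: a *trap* (the input $1$), a *clock* (the input $\xi$), a *hub* and a *target*. The cost is $0$ in the target and $1$ elsewhere. The transitions are as follows.

- The trap and the target are absorbing.
- The clock jumps to the hub with probability $\varepsilon^M$, and otherwise stays.
- The hub jumps to the target with probability $H\varepsilon^M$, and otherwise to the last gate.
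- In a gate, the control chooses one of the forms, repeated if there are fewer than $q$. The chain jumps to each earlier node with probability equal to its coefficient, and to the hub with the remaining probability.

Put $\xi=\lambda/(\lambda+\varepsilon^M)$. For a policy $s$, let $p^s$ be the value of the last gate when each minimum is replaced by the form which $s$ chooses. Then $\min_sp^s=p$.

Let $T$ be the hitting time of the hub. The expectation of $(1+\lambda)^{-T}$ is $0$ from the trap and $1-\xi$ from the clock. A passage through the gates takes at most $4k$ steps, so from the last gate this expectation is $1-p^s+O(\lambda)$. Hence $v=1-w^s_{\rm hub}$ satisfies

$$(1+\lambda)v=H\varepsilon^M+(1-H\varepsilon^M)\big(1-p^s+O(\lambda)\big)v,$$

that is,

$$1-w^s_{\rm hub}=\frac{H\varepsilon^M}{H\varepsilon^M+(1-H\varepsilon^M)p^s+O(\lambda)}. \tag{4.7}$$

For $\lambda=\mu\varepsilon^{M+2\sigma}$ we have $\lambda=o(\varepsilon^M)$ and $\xi\sim\mu\varepsilon^{2\sigma}$. By (4.6) and (4.7),

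$$W^*_{\rm hub}(M+2\sigma,\mu)=\frac{\lceil H-\sigma\rceil}{H+\lceil H-\sigma\rceil},\qquad\sigma\in(0,H)\setminus\mathbb Z. \tag{4.8}$$

This function jumps at $\sigma=1,\dots,H-1$. We have obtained the following result.

**Theorem 1.** *A perturbed chain with $n$ states and $q$ controls has at most $(n-1)q^n$ time scales. For all $q\ge2$ and $k\ge1$, there is a perturbed chain with $4k+4$ states and $q$ controls which has at least $q^k-1$ time scales. Its degree in $\varepsilon$ depends on $q$ and $k$.*

Other values of $n\ge8$ are reached by adding absorbing states.

*Remark.* A large degree is necessary. If the $m^u$ have degree at most $d$, the positive corners in Lemma 1 are fractions with numerator at most $d(n-1)$ and denominator at most $n-1$. There are then at most $d(n-1)^2$ time scales.

## 5. - AN AFFINE BOUND FOR THE COST OF A MARKOV CHAIN

We now leave the parameter $\varepsilon$ aside. We extend the cost of a policy from one rate $\beta$ to the other rates by an affine function.

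**Lemma 5.** *Let $s$ be a policy and $\beta>0$. There is a vector $d\ge0$ such that $z(\lambda)=w^s(\beta)+(\lambda-\beta)d$ satisfies*

$$h^{s_x}_x(z(\lambda),\lambda)\le0\qquad\text{whenever }\lambda\ge\beta\ \text{ or }\ d_x>0. \tag{5.1}$$

*Proof.* Let $m,g$ be the data of $s$, and let $w=w^s(\beta)$. The equation

$$(1+\beta)d=\max(0,\;md+g-w) \tag{5.2}$$

has a unique solution, by contraction in the sup norm, and $d\ge0$. The vector

$$\rho=md+g-w-(1+\beta)d$$

is nonpositive, and it vanishes where $d_x>0$. Using $(m-I)w=-\beta(g-w)$, we obtain

$$(m-I)z(\lambda)+\lambda(g-z(\lambda))=(\lambda-\beta)\big[(m-I)d+g-w-\lambda d\big]=(\lambda-\beta)\rho-(\lambda-\beta)^2d .$$

This is nonpositive in both cases of (5.1). ∎

Equation (5.2) is an optimal stopping problem, and its stopping set $S=\{x:d_x=0\}$ plays the part of the recurrent states at the rate $\beta$. From a state of $S$, the policy holds the cost at or below $w^s(\beta)$ on all shorter horizons. Outside $S$, inequality (5.1) also remains valid on all longer horizons. We shall therefore combine a policy for a short horizon, used outside its stopping set, with policies for long horizons, used to hold the cost.

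## 6. - CONTROL ON ALL THE TIME SCALES

**Theorem 2.** *Let $0<\delta<1$ and $N=8n^2\lceil3/\delta\rceil$.*

*(a) For every chain with $n$ states, finitely many controls and costs in $[0,1]$, the half-line $\lambda>0$ is covered by at most $N$ intervals, on each of which one policy is $\delta$-optimal.*

*(b) For every perturbed chain with $n$ states, there is a set of at most $N$ policies, independent of $\varepsilon$, which contains for each $(\ell,\mu)$ a policy $s$ with $W^s(\ell,\mu)\le W^*(\ell,\mu)+\delta$.*

*Proof.* Put $K=\lceil3/\delta\rceil$. We first treat an arbitrary finite set $\Lambda$ of rates, which we traverse in decreasing order. A *step* is the passage from an element of $\Lambda$ to the next one. In parts 1 to 5 of the proof, all rates belong to $\Lambda$.

For each $\beta$, choose an optimal policy $s^\beta$. Lemma 5 gives a vector $d^\beta\ge0$, its zero set $S_\beta$, and the *line*

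$$z^\beta(\lambda)=w^*(\beta)+(\lambda-\beta)d^\beta .$$

**1. Monotone quantities.** Define

$$G_y(\lambda)=\min\Big(\{1\}\cup\{w_y^*(\beta):\beta\le\lambda,\ y\in S_\beta\}\Big),\qquad\Gamma=\sum_yG_y,\qquad\varphi_x=\Gamma-w^*_x. \tag{6.1}$$

Each $G_y$ lies in $[0,1]$ and is nondecreasing along the traversal. For $\beta\le\lambda$, Lemmas 5 and 2 give $w^*(\lambda)\le z^\beta(\lambda)$, and the component $y$ of this bound is $w_y^*(\beta)$ if $y\in S_\beta$. Therefore

$$w_y^*(\lambda)\le G_y(\lambda),\quad\text{with equality if }y\in S_\lambda. \tag{6.2}$$

In particular $0\le\varphi_x\le n$.

Now let $\lambda\le\beta$ and $\Delta=\Gamma(\lambda)-\Gamma(\beta)\ge0$. For $y\in S_\beta$,

$$z_y^\beta(\lambda)+\Delta=G_y(\beta)+\Delta\ge G_y(\lambda)\ge w_y^*(\lambda).$$

So $z^\beta(\lambda)+\Delta$ could be smaller than $w^*(\lambda)$ only outside $S_\beta$, where (5.1) holds. Lemma 2 therefore applies to these two vectors and gives $w^*(\lambda)\le z^\beta(\lambda)+\Delta$. This can be written

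$$0\le(\beta-\lambda)d_x^\beta\le\varphi_x(\lambda)-\varphi_x(\beta)\qquad(\lambda\le\beta). \tag{6.3}$$

Thus $\varphi_x$ is also nondecreasing along the traversal. Since $\Delta\ge0$, the definition of $\varphi_x$ gives

$$w_x^*(\beta)-w_x^*(\lambda)\le\varphi_x(\lambda)-\varphi_x(\beta)\qquad(\lambda\le\beta). \tag{6.4}$$

**2. Cells.** The *level* of a number $t\ge0$ is $\max(1,\lceil Kt\rceil)$. Two numbers of the same level differ by at most $1/K$. Divide $\Lambda$ into *cells*, the maximal runs on which the levels of all the $G_y$ and all the $\varphi_x$ are constant. By monotonicity, the number of steps which change the cell is at most

$$n(K-1)+n(nK-1). \tag{6.5}$$

For $\lambda$ in a cell whose largest rate is $\beta$, put $R(\lambda)=z^\beta(\lambda)$. By (6.4),

$$R(\lambda)\le w^*(\beta)\le w^*(\lambda)+1/K. \tag{6.6}$$

We claim that the total decrease of each component of $R$ is at most $n$:

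$$\sum_{\text{steps }\lambda\to\lambda'}\big(R_x(\lambda)-R_x(\lambda')\big)^+\le n. \tag{6.7}$$

Indeed, consider a cell running from $\beta$ down to $\gamma$, followed by a cell which starts at $\beta'$. Inside the first cell, $R_x$ does not increase. The steps from $\beta$ to $\beta'$ therefore contribute

$$\max\big((\beta-\gamma)d_x^\beta,\ w_x^*(\beta)-w_x^*(\beta')\big)\le\varphi_x(\beta')-\varphi_x(\beta),$$

by (6.3) and (6.4). The last cell contributes at most $\varphi_x(\gamma)-\varphi_x(\beta)$. These bounds telescope, which proves (6.7).

**3. Holding lines.** For $y\in\mathcal X$ and $1\le j\le K-1$, let $\beta(y,j)$ be the smallest rate $\beta$, if there is one, such that $y\in S_\beta$ and $w_y^*(\beta)\le j/K$.

The *holding lines* are the lines $z^{\beta(y,j)}$, each with its policy $s^{\beta(y,j)}$ and each available for $\lambda\ge\beta(y,j)$. We add the constant vector $1$, always available, with an arbitrary policy. There are at most $1+n(K-1)\le nK$ holding lines. An available holding line has nonpositive Hamiltonian in every state under its policy.

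Let $Z(\lambda)$ be the minimum of the available holding lines. If $\beta$ is the largest rate of the cell of $\lambda$, then

$$Z_y(\lambda)\le R_y(\lambda)+1/K\qquad\text{for }y\in S_\beta. \tag{6.8}$$

To see this, note that $R_y(\lambda)=w_y^*(\beta)=G_y(\beta)$. Let $j$ be the common level of $G_y(\beta)$ and $G_y(\lambda)$. Since $j/K\le G_y(\beta)+1/K$, it is enough to show that $Z_y(\lambda)\le j/K$. If $j=K$, the constant line gives this. If $j<K$, then $G_y(\lambda)\le j/K<1$, so by (6.1) the rate $\beta(y,j)$ exists and is at most $\lambda$. Its line is available, and its component $y$ is a constant not exceeding $j/K$.

**4. The policies.** Fix $\eta\in[1/K,2/K]$. For $\lambda$ in a cell whose largest rate is $\beta$, define a policy $t(\lambda)$ state by state.

- If $Z_x(\lambda)\le R_x(\lambda)+\eta$, we say that $x$ *holds*. Select the available holding line which attains $Z_x(\lambda)$, breaking ties by a fixed order, and use in $x$ the control of its policy.
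- Otherwise we say that $x$ *moves*, and we use $s^\beta_x$.

By (6.8), a moving state lies outside $S_\beta$, so (5.1) holds there. Lemma 2, applied to the available holding lines and to $R(\lambda)+\eta$, gives with (6.6)

$$w^{t(\lambda)}(\lambda)\le R(\lambda)+\eta\le w^*(\lambda)+3/K. \tag{6.9}$$

Thus $t(\lambda)$ is $\delta$-optimal at $\lambda$, whatever the choice of $\eta$.

**5. Number of changes.** The policy can change at a step only if the cell changes, if the line attaining some $Z_x$ changes, or if some state passes between holding and moving. The first kind of change is counted in (6.5). By Lemma 3, the second kind occurs at most $2nK$ times for each $x$.

For the third kind, draw $\eta$ uniformly in $[1/K,2/K]$. The cells, $Z$ and $R$ do not depend on $\eta$. The state $x$ passes from holding to moving at the step $\lambda\to\lambda'$ exactly when

$$Z_x(\lambda)-R_x(\lambda)\le\eta<Z_x(\lambda')-R_x(\lambda'). \tag{6.10}$$

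There are at most $n(K-1)$ steps at which a holding line ceases to be available. At every other step $Z_x(\lambda')\le Z_x(\lambda)$, because all slopes are nonnegative. At such a step, (6.10) has probability at most $K(R_x(\lambda)-R_x(\lambda'))^+$.

By (6.7), the expected number of passages of $x$ from holding to moving is at most $n(K-1)+nK$. The two directions of passage alternate, so the expected number of all passages of $x$ is at most

$$2\,[n(K-1)+nK]+1\le4nK .$$

For some $\eta$ there are consequently at most $4n^2K$ passages over all the states. With this $\eta$, the number of runs on which $t(\lambda)$ is constant is at most

$$1+n(K-1)+n(nK-1)+2n^2K+4n^2K\le8n^2K=N.$$

**6. All the rates.** Apply this to an increasing sequence of finite sets $\Lambda$ with dense union in $(0,\infty)$. There are finitely many lists of at most $N$ policies. Along a subsequence, the ordered list is therefore constant and the rates at which the policy changes converge in $[0,\infty]$.

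The limits cut the half-line into at most $N$ nondegenerate intervals. On each, the corresponding policy is $\delta$-optimal on a dense subset of the interior. By continuity of the costs in $\lambda$, it is $\delta$-optimal on the closure of this interval in $(0,\infty)$. This proves (a).

For (b), apply (a) along a sequence $\varepsilon_i\to0$, and pass to a subsequence on which the set of policies is constant. Given $(\ell,\mu)$, one member of this set is $\delta$-optimal at $\mu\varepsilon_i^\ell$ for infinitely many $i$. The conclusion follows from (2.3). ∎

## 7. - LOWER BOUNDS ON THE NUMBER OF POLICIES

We say that a set of policies or strategies *serves* a chain with accuracy $\delta$ if it contains a $\delta$-optimal member at every rate.

**Theorem 3.**

*(a) For $n\ge3$ and $0<\delta\le1/8$, there is a chain with $n$ states, $O(n/\delta)$ controls and costs in $\{0,1\}$, for which every set of strategies serving it with accuracy $\delta$ has at least*

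$$\Big\lfloor\frac{(n-1)^2}{4}\Big\rfloor\,\Big\lfloor\frac1{8\delta}\Big\rfloor \tag{7.1}$$

*members.*

*(b) For $k\ge1$ and $\delta=2^{-k-3}$, there is a chain with $4k+4$ states, two controls and costs in $\{0,1\}$, for which every set of policies serving it with accuracy $\delta$ has at least $1/(8\delta)$ members.*

*Proof of (a).* The states are an absorbing trap and two ordered sets $A$ and $B$, of sizes $\lfloor(n-1)/2\rfloor$ and $\lceil(n-1)/2\rceil$. The cost is $0$ on $B$ and $1$ elsewhere. We call $1-w=\mathbb P(X_\tau\in B)$ the *gain*. Put

$$J=\lfloor1/(8\delta)\rfloor,\qquad\pi_j=\tfrac34+2\delta(j-1)\le1\quad(1\le j\le J+1).$$

Order the triples $(y,x,j)\in B\times A\times\{1,\dots,J+1\}$ lexicographically, and let $e(y,x,j)\ge1$ be their ranks. Let $e(y)$ be one more than the largest rank with first entry $y$.

In $x\in A$, the controls are the pairs $(y,j)$. Under $(y,j)$ the chain leaves $x$ with probability $\varepsilon^{e(y,x,j)}$. When it leaves, it goes to $y$ with probability $\pi_j$ and to the trap otherwise. A state $y\in B$ jumps to the trap with probability $\varepsilon^{e(y)}$ and otherwise stays.

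To each triple $(y,x,j)$ with $j\le J$, attach the rate $\lambda=\varepsilon^\ell$ with $\ell=e(y,x,j)+\frac12$. The number of these rates is (7.1). We show that, for small $\varepsilon$, no strategy is $\delta$-optimal at two of them. All the terms $o(1)$ below are uniform in the strategy.

Fix such a triple and start from $x_0\in A$ with $x_0\le x$. Put $j_0=j$ if $x_0=x$, and $j_0=J+1$ if $x_0<x$. Since $e(y,x_0,j_0)<\ell<e(y)$, the constant control $(y,j_0)$ has gain $\pi_{j_0}-o(1)$.

For an arbitrary strategy started in $x_0$, let $\theta_{y,i}$ be the probability that it leaves $x_0$ under the control $(y,i)$. These numbers do not depend on $\lambda$, and their sum over all controls is at most $1$. The gain is at most

$$\sum_{i\le j_0}\theta_{y,i}\,\pi_i+2\sqrt\varepsilon. \tag{7.2}$$

Indeed, an exit before $\tau$ under a control of rank greater than $\ell$ has probability at most $\varepsilon^{\ell+1/2}\,\mathbb E\tau=\sqrt\varepsilon$. The expected total time spent in the states of $B$ preceding $y$ is at most $\varepsilon^{-\ell+1/2}$, so $X_\tau$ is one of them with probability at most $\sqrt\varepsilon$. In all remaining cases, $X_\tau\in B$ requires a jump to $y$ under some $(y,i)$ with $i\le j_0$.

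Suppose that a strategy is $\delta$-optimal for two triples $(y,x,j)<(y',x',j')$.

If $y\ne y'$, start from $\min(x,x')$. The two gains have sum at least $\frac32-2\delta-o(1)\ge\frac54-o(1)$. By (7.2) their sum is at most $1+o(1)$, which is impossible.

If $y=y'$, start from $x$, and put $\theta=\sum_{i\le j}\theta_{y,i}$. At the first rate, (7.2) gives $(1-\theta)\pi_j\le\delta+o(1)$. At the second rate, the gain is then at most

$$\theta\pi_j+(1-\theta)+o(1)=\pi_j+(1-\theta)(1-\pi_j)+o(1)\le\pi_j+\delta/3+o(1),$$

because $\pi_j\ge3/4$. The optimal gain at that rate is at least $\pi_j+2\delta-o(1)$, so this case is impossible too.

*Proof of (b).* Take the chain of part 4.2 with $q=2$, so that $H=2^k=1/(8\delta)$. For each policy, $p^s=a+b\xi$, where $a$ and $b$ are polynomials in $\varepsilon$ with nonnegative coefficients. At the rate $\varepsilon^{M+2\sigma}$, the quantity $\varepsilon^{-M}b\xi$ tends to $0$ or to $\infty$, except for at most one $\sigma$.

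Choose one $\sigma$ in each interval $(i,i+1)$, $0\le i<H$, avoiding the exceptional values of all the policies. By (4.7), at these $H$ exponents the first term of a given policy in the hub takes at most one value other than $1$.

The $H$ optimal values (4.8) are at most $1/2$, and any two differ by more than $1/(4H)=2\delta$. For small $\varepsilon$, each policy is therefore $\delta$-optimal at no more than one of the $H$ rates. ∎

*Remark.* Theorems 2 and 3(a) determine, up to a constant factor, the worst case over all finite control sets. By Theorem 3(b), no bound polynomial in $n$ and $\log(1/\delta)$ holds, even with two controls. We do not know whether the factor $n^2$ is necessary when the number of controls is fixed.
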